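# Rounding certificates for graph-structured linear programs: A proof by exchange of mass

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal methods for the linear programming relaxation of the maximum a posteriori (MAP) problem can sometimes be stopped early. A theorem of Ravikumar, Agarwal and Wainwright asserts that if the local roundings of an iterate agree, then they form a MAP configuration. This paper gives a short proof that treats the quadratic, entropic and tree-reweighted schemes at once. The proof moves a little mass from the rounded configuration to a competitor at each iteration, and adds the resulting inequalities. For the entropic and tree-reweighted schemes, we obtain the theorem in full. For the quadratic scheme, we need a positivity condition weaker than the one used in the original proof. An example on a single edge shows that the quadratic statement is false without any such condition. We also derive a sharper form of the guarantee for randomized rounding from a union bound.

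## 1 Introduction

Finding a most probable configuration of a discrete Markov random field, known as the *maximum a posteriori* (MAP) problem, is NP-hard on general graphs. A standard response is to relax it to a linear program (LP) over locally consistent pseudomarginals. Ravikumar, Agarwal and Wainwright (2008, 2010) solve this LP by proximal minimization with quadratic, entropic or tree-reweighted divergences. Their main rounding result, Theorem 1 of the 2008 report, gives a stopping rule: round the current iterate on nodes and edges, on neighborhoods, or on trees, and if the answers agree, output them as a MAP configuration. We write RAW for the version dated October 11, 2008. All of our comparisons and equation references concern that version.

Certificates of this kind are usually proved by reparameterization (Wainwright et al., 2003). One first shows that the pseudomarginals encode the original cost, and then observes that a common maximizer of several functions maximizes their sum. The second step is the agreement principle of Wainwright et al. (2005). Weiss et al. (2007) used both steps for convex belief propagation, noting that stationary points of a free energy yield a reparameterization upon differentiating a Lagrangian. The proof in RAW, which is the simplest that we know for their theorem, also follows this plan. It introduces three families of multipliers, solves the stationarity equations, eliminates the multipliers by cancellation and complementary slackness, and inducts over the iterations. The calculation is given for the entropic scheme, and the other two are left to analogy. Later work by Lee et al. (2020) addresses a different question, namely how many entropic updates ensure that rounding succeeds when the LP has a unique, integral optimum.

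Our main contribution is a proof that dispenses with the reparameterization. To compare the rounded configuration $x$ with a competitor $y$, we test each proximal update in the single direction that moves mass from $x$ to $y$. The tools are familiar: exchanges of mass are common in transportation problems, and summing optimality conditions is how Bregman proximal sequences are related to central paths (Iusem et al., 1999). We retain the agreement principle. The gain is that one inequality replaces the Lagrangian analysis for all three schemes, and that it needs positivity only on the coordinates used by $x$.

Positivity also affects the statement of the theorem. Lemma 1 of RAW assumes a strictly positive iterate, but their Theorem 1 omits this assumption. We show that the omission is harmless for the entropic and tree-reweighted schemes, and that it makes the quadratic case false. Our example uses a coordinate that vanishes and later becomes positive again. González-Sanz et al. (2024) studied related behavior for the solution paths of quadratically regularized LPs.

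Sections 2 and 3 describe the relaxation and the proximal schemes. Section 4 contains the proof, the counterexample, and a short treatment of randomized rounding. We close with a discussion in Section 5.

## 2 Background

Let $G=(V,E)$ be a graph with $N$ nodes, and let $\mathcal X=\{0,\dots,m-1\}$ with $m\ge2$. The index $a$ ranges over $V\cup E$, and $x_a$ is the restriction of a configuration $x\in\mathcal X^N$ to the node or edge $a$. Given real-valued potentials $\theta_a$, a *MAP configuration* is a maximizer of
$$F(x):=\sum_a\theta_a(x_a).$$

The *local polytope* $\mathbb L(G)$ consists of the vectors $\mu=(\mu_a)$ in which each $\mu_a$ is a probability distribution, and each $\mu_{st}$ has marginals $\mu_s$ and $\mu_t$. It is thus defined by linear equations together with $\mu\ge0$. The LP relaxation maximizes $\langle\theta,\mu\rangle$ over $\mathbb L(G)$.

We write $u\in\mathbb L(G)$ for the vector of uniform distributions, and $\phi(x)\in\mathbb L(G)$ for the vector whose component at $a$ is the point mass at $x_a$. Note that $\langle\theta,\phi(x)\rangle=F(x)$.

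## 3 Proximal minimization schemes

Given arbitrary weights $\omega^k>0$, the proximal sequence starts at $\mu^0=u$ and continues with
$$\mu^{k+1}=\arg\min_{\mu\in\mathbb L(G)}\big\{D_f(\mu\,\|\,\mu^k)-\omega^k\langle\theta,\mu\rangle\big\},\tag{1}$$
where $D_f(\mu\,\|\,\nu)=f(\mu)-f(\nu)-\langle\nabla f(\nu),\mu-\nu\rangle$. The quadratic (QUA), entropic (ENT) and tree-reweighted (TRW) schemes all use a function of the form
$$f(\mu)=\sum_a c_a\sum_{x_a}g\big(\mu_a(x_a)\big).$$
The table lists the choices of $g$ and $c_a$, along with the local scores $\psi_a$ used for rounding.

| Scheme | $g(p)$ | $c_s$ | $c_{st}$ | $\psi_s$ | $\psi_{st}$ |
|---|---|---|---|---|---|
| QUA | $p^2/2$ | $1$ | $1$ | $\mu_s$ | $\mu_{st}$ |
| ENT | $p\log p$ | $\alpha_s$ | $\alpha_{st}$ | $\alpha_s\log\mu_s$ | $\alpha_{st}\log\mu_{st}$ |
| TRW | $p\log p$ | $1-\sum_{t\in N(s)}\rho_{st}$ | $\rho_{st}$ | $\log\mu_s$ | $\rho_{st}\log\frac{\mu_{st}}{\mu_s\mu_t}$ |

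Here $\alpha_a>0$, and $N(s)$ is the set of neighbors of $s$. The number $\rho_{st}>0$ is the probability that edge $(s,t)$ appears in a spanning tree drawn from a fixed distribution $\rho(T)$.

On $\mathbb L(G)$, the TRW function is the negative tree-reweighted entropy. (Equation (11) of RAW prints the mutual information with the opposite sign. The sign used here is the one that makes $f$ convex and matches their rounding formulas.)

In each row of the table,
$$S(x;\mu):=\langle\nabla f(\mu),\phi(x)\rangle=\sum_a c_a\,g'\big(\mu_a(x_a)\big)=\sum_a\psi_a(x_a)+\text{const}.\tag{2}$$
In particular, $S(x;u)$ does not depend on $x$.

The ENT and TRW updates and scores involve $\log\mu^k$, so their definitions presuppose positive iterates. Part (a) of the following lemma confirms that they are well defined. Part (b) serves only to compare our hypothesis for QUA with that of RAW. Both are proved in Appendix A.

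**Lemma 1 (Positivity).**

*(a) All ENT and TRW iterates are strictly positive.*

*(b) If a QUA iterate is strictly positive, then so are all earlier ones.*

## 4 Rounding and its guarantees

### 4.1 Deterministic rounding

Each rounding scheme of RAW maximizes a family of local functions built from $\mu=\mu^n$.

**Node-based rounding** (QUA and ENT only): the functions are $\psi_a(x_a)$, for $a\in V\cup E$. Maximizing $\psi_a$ is the same as maximizing $\mu_a$.

**Neighborhood-based rounding:** the functions are $2\psi_s(x_s)+\sum_{t\in N(s)}\psi_{st}(x_s,x_t)$, for $s\in V$.

**Tree-based rounding:** the functions are $\sum_s\psi_s(x_s)+\sum_{(s,t)\in T}\psi_{st}(x_s,x_t)/\rho_{st}$, one for each tree $T$ of the distribution $\rho$. (For QUA, equation (34) of RAW prints $\log\mu_a$ where their proof requires $\mu_a$; see Appendix B.)

A configuration $x$ is a *consistent rounding* of $\mu^n$ if it maximizes every function in one of these families. Adding the functions of a family, with weights $1$, $\tfrac12$ or $\rho(T)$ respectively, gives $\sum_a\psi_a$. By (2), a consistent rounding therefore satisfies
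$$S(y;\mu^n)\le S(x;\mu^n)\qquad\text{for all }y\in\mathcal X^N.\tag{3}$$

#### 4.1.1 The optimality certificate

**Theorem 1 (MAP certificate).** *Let $n\ge1$, and let $x$ be a consistent rounding of $\mu^n$.*

*(a) For the ENT and TRW schemes, $x$ is a MAP configuration.*

*(b) For the QUA scheme, $x$ is a MAP configuration if $\mu^n>0$, and more generally if*
$$\mu^k_a(x_a)>0\qquad\text{for all }a\in V\cup E\text{ and }1\le k\le n.\tag{4}$$

The theorem allows ties, and it does not assume that the relaxation is tight.

#### 4.1.2 Proof of Theorem 1

By Lemma 1, condition (4) holds in every case. Fix a configuration $y$, and let $d=\phi(y)-\phi(x)$.

For $0\le k<n$ and small $\varepsilon>0$, the point $\mu^{k+1}+\varepsilon d$ lies in $\mathbb L(G)$. Indeed, the linear equations are preserved because $\phi(x)$ and $\phi(y)$ both satisfy them, and the only coordinates that decrease are positive by (4). Since $\mu^{k+1}$ minimizes the objective in (1), the derivative of that objective along $d$ is non-negative:
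$$\omega^k\big[F(y)-F(x)\big]\le\langle\nabla f(\mu^{k+1})-\nabla f(\mu^k),\,d\rangle.$$
Summing over $k$, and using $\langle\nabla f(\mu^0),d\rangle=S(y;u)-S(x;u)=0$, we obtain
$$\Big(\sum_{k<n}\omega^k\Big)\big[F(y)-F(x)\big]\le S(y;\mu^n)-S(x;\mu^n).\tag{5}$$
The right side is at most zero by (3). Hence $F(y)\le F(x)$. ∎

#### 4.1.3 The quadratic scheme at the boundary

The only case of the statement in RAW that Theorem 1 leaves out is the quadratic scheme when (4) fails. There the statement is false, even on a tree with a unique MAP configuration.

**Proposition 1.** *There is a problem on a single edge for which the QUA iterate $\mu^7$, computed with all weights $\omega^k=1$, has a consistent rounding that is not a MAP configuration. All three rounding schemes return this configuration, without ties.*

The example is given in Appendix B.

### 4.2 Randomized rounding

Given $\mu\in\mathbb L(G)$, the randomized scheme of RAW deletes a set $E'$ of edges so as to leave a forest. It then samples each tree with the marginals prescribed by $\mu$. We need only the fact that each coordinate $X_s$ of the output has law $\mu_s$.

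Suppose that the MAP configuration $x^*$ is unique. Let $\mu^*=\phi(x^*)$, and define the oscillation and the gap by
$$\delta:=\max_a\big(\max\theta_a-\min\theta_a\big),\qquad\Delta:=\frac1\delta\min_{x\ne x^*}\big[F(x^*)-F(x)\big].$$

**Theorem 2.** *Let $\mu\in\mathbb L(G)$, and let $X$ be any random configuration with node marginals $\mu_s$.*

*(a) We have $\mathbb P[X\ne x^*]\le\|\mu-\mu^*\|_1/(1+\Delta)$.*

*(b) If $\|\mu-\mu^*\|_1\le\Delta$, then $x^*$ is the only configuration $x$ with $F(x)\ge\mathbb E\,F(X)$.*

Part (a) gives success with probability at least $1-\epsilon$ within $\ell_1$-distance $\epsilon(1+\Delta)$ of $\mu^*$. Theorem 3 of RAW gives the smaller radius $\epsilon\Delta/(1+d(E'))$, where $d(E')$ is the maximum degree of $E'$. Part (b) removes the same denominator from their Theorem 4, for any derandomization that attains at least the expected value.

*Proof.* Let $p_a=1-\mu_a(x^*_a)$. Marginalization gives $2p_{st}\ge p_s+p_t$, so that
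$$\|\mu-\mu^*\|_1=2\sum_a p_a\ge\sum_s(2+\deg s)\,p_s.\tag{6}$$
Changing the label of node $s$ changes $F$ by at most $(1+\deg s)\delta$. Hence $\Delta\le1+\deg s$ for every $s$, and (a) follows from (6) and the union bound $\mathbb P[X\ne x^*]\le\sum_s p_s$.

For (b), correcting the wrong labels of $X$ one at a time gives
$$F(x^*)-\mathbb E\,F(X)\le\delta\sum_s(1+\deg s)\,p_s<\delta\Delta.$$
The last inequality is trivial if all $p_s$ vanish, and follows from (6) otherwise. Since every $x\ne x^*$ has $F(x)\le F(x^*)-\delta\Delta$, the claim follows. ∎

## 5 Discussion

The rounding certificate rests on one feasible direction, which is the same at every iteration. The derivation of (5) does not use the form of the marginalization constraints. It therefore remains valid if they are supplemented by further linear equations satisfied by every $\phi(x)$, as long as (4) holds.

For the quadratic scheme, agreement of the local roundings is not by itself a safe stopping rule. Theorem 1 supplies a repair that costs one bit per coordinate: record whether the coordinate has vanished at any outer iteration, and accept a consistent rounding only if none of its coordinates has.

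## A Proof of Lemma 1

**(a)** Suppose that $\mu^k>0$, and let $\mu=\mu^{k+1}$. Let $z_a$ be the fraction of the entries of $\mu_a$ that vanish, and set $Z=\sum_a c_az_a$. On replacing $\mu$ by $(1-\varepsilon)\mu+\varepsilon u$, the objective in (1) changes by
$$Z\,\varepsilon\log\varepsilon+O(\varepsilon).$$
Minimality forces $Z\le0$. (This is the usual boundary argument for entropies; compare Yedidia et al., 2005.)

For ENT, all $c_a$ are positive, so all $z_a$ vanish. For TRW, orient each tree away from a root $r$. Then
$$Z=\sum_T\rho(T)\Big[z_r+\sum_{(s\to t)\in T}(z_{st}-z_s)\Big].$$
A zero of a node marginal forces a zero row or column of the edge marginal, so $z_{st}\ge\max(z_s,z_t)$. All terms in the bracket are thus non-negative, and they must vanish when $\rho(T)>0$. Moving outward from $z_r=0$, we find that $z_a=0$ on all nodes and edges of each such tree. These trees cover $G$, so $\mu>0$.

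**(b)** Let $W$ be the span of the differences of points of $\mathbb L(G)$, and let $\bar\theta$ be the orthogonal projection of $\theta$ onto $W$. Set $v^k=(\mu^k-\mu^{k-1})/\omega^{k-1}\in W$. Optimality of $\mu^k$ gives
$$\langle v^k-\bar\theta,\ \nu-\mu^k\rangle\ge0\qquad\text{for all }\nu\in\mathbb L(G).$$
If $\mu^n>0$, then every direction in $W$ is feasible at $\mu^n$, so $v^n=\bar\theta$. If $v^{k+1}=\bar\theta$ with $k\ge1$, then the choices $\nu=\mu^{k-1}$ and $\nu=\mu^{k+1}$ give
$$\langle v^k-\bar\theta,v^k\rangle\le0\le\langle v^k-\bar\theta,\bar\theta\rangle,$$
whence $\|v^k-\bar\theta\|^2\le0$. Thus $v^1=\dots=v^n=\bar\theta$, and the earlier iterates lie on the segment between the positive vectors $u$ and $\mu^n$. ∎

## B Proof of Proposition 1

On a single edge $(s,t)$, every $\mu\in\mathbb L(G)$ equals $\sum_z\mu_{st}(z)\phi(z)$. The QUA score $S(z;\mu)$ is linear in $\mu$: it is the entry of $\mu_{st}$ at $z$, plus its row sum, plus its column sum. By convexity, a point $\mu^{k+1}\in\mathbb L(G)$ solves (1) with $\omega^k=1$ provided that
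$$z\mapsto S(z;\mu^{k+1}-\mu^k)-F(z)\quad\text{is minimal wherever }\mu^{k+1}_{st}(z)>0.\tag{7}$$

Take the labels $\{0,\dots,8\}$ and zero node potentials. Let $x=(0,0)$ and $y=(8,8)$, and let $B$ consist of the 14 configurations $(0,j)$ and $(j,0)$ with $1\le j\le7$. The first three rows of the table define $\theta_{st}$ and two vectors $\nu$ and $v$, whose node components are the row and column sums of their edge components. All entries are in units of $1/107$.

| | $x$ | $y$ | each $z\in B$ | all other $z$ |
|---|---|---|---|---|
| $F=\theta_{st}$ | $67$ | $69$ | $54$ | $0$ |
| $\nu_{st}$ | $0$ | $23$ | $6$ | $0$ |
| $v_{st}$ | $9$ | $5$ | $-1$ | $0$ |
| $S(\cdot\,;\nu)-F$ | $17$ | $0$ | $0$ | $\ge0$ |
| $S(\cdot\,;v)-F$ | $-54$ | $-54$ | $-54$ | $\ge-2$ |

The last two rows follow from the node components, which in the same units are $(42,6,\dots,6,23)$ for $\nu$ and $(2,-1,\dots,-1,5)$ for $v$.

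We claim that
$$\mu^k=\nu+(k-1)v\qquad\text{for }1\le k\le7.$$
These points lie in $\mathbb L(G)$, since their edge components are non-negative and sum to one. Because $S(\cdot\,;u)$ is constant, the fourth row verifies (7) for the first update. The fifth row verifies it for the next six.

Consequently,
$$\mu^7=\tfrac{54}{107}\,\phi(x)+\tfrac{53}{107}\,\phi(y).$$
Thus $x_a$ is the unique maximizer of $\mu^7_a$ at both nodes and on the edge, and all three schemes round consistently to $x$. However, $F(x)=67/107<69/107=F(y)$. ∎

**Remark.** If the logarithms printed in the QUA line of equation (34) of RAW are taken literally, then tree rounding fails even at a positive iterate. Take one edge with three labels. Let $\mu_{st}$ equal $5/28$ on $\{0,1\}^2$, $8/28$ at $(2,2)$, and zero elsewhere. With $\theta=\mu$ and $\omega^0=1$, criterion (7) gives $\mu^1=\mu$. The logarithmic score is maximized at $(2,2)$, since $8^3>5\cdot10\cdot10$, whereas $F(2,2)=24/28<25/28=F(0,0)$. The inequalities are strict, so they persist when $\mu$ is replaced by $(1-\varepsilon)\mu+\varepsilon u$ for small $\varepsilon>0$.
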